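# Concerning the Convergence Time of Iterative Graph Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Graph Normalization (IGN) repeatedly divides the weight of each node of a graph by the total weight of its closed neighborhood. It was proposed as a differentiable heuristic for the Maximum Weight Independent Set problem (MWIS). Without an activation function it is known to converge. We ask how long this takes.

We show that on bipartite graphs with $n$ nodes, the number of iterations needed to come within $1/2$ of the limit can be a tower of exponentials of height $\Omega(n)$. This happens when all weights equal $1$, and with probability $0.99$ when they are independent and uniform.

We then prove a matching upper bound for every bipartite graph with uniform random weights. With high probability, the height of the tower is at most the $L_1$ norm gained after the first iteration, plus an iterated logarithm. Each unit gained thus costs at most one exponentiation, and our examples pay this price.

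The lower bound extends, for suitable initial weights, to the recent weighted regularized version of IGN with any fixed parameter. With tied weights, it also extends to a quadratic activation used in the original experiments.

## 1 Introduction

MWIS asks for a set of pairwise non-adjacent nodes of largest total weight. Guigues [1] introduced IGN as a heuristic whose iterations can be unrolled inside a learning system. He conjectured that it always converges, and that without activation the $L_1$ norm of the weights increases along the iterations. In [2] he proved both properties for the iteration without activation, and for a weighted regularized version called WRGN.

The convergence theorem of [2] is qualitative, whereas unrolling requires a bound on the number of iterations. Both papers report fast convergence in experiments. We know of no published bound in terms of the size of the graph, in either direction.

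We show that no elementary bound exists, and we determine the right order of growth for IGN without activation on bipartite graphs. Let $T$ be the number of iterations after which the weights stay within $1/2$ of their limit $x^\infty$. For uniform random initial weights, with probability at least $1-\delta$,
$$\log^* T\le \|x^\infty\|_1-\|x^1\|_1+\log^*(n/\delta)+O(1),$$
and **the coefficient $1$ of the gain in $L_1$ norm cannot be lowered**. The worst median value of $\log^*T$ over bipartite graphs with $n$ nodes is $\Theta(n)$.

The slow examples are small. A planar graph with 15 nodes and weights $1$ and $12$ has $T>10^{28}$.

The closest lower bounds that we know concern other dynamics. Gradient descent can need exponential time to pass a chain of saddles [3]. In potential games, multiplicative weights can need exponential time and fictitious play doubly exponential time [4]. Our mechanism is an exponential contraction followed by a neutral escape. It is familiar from planar polycycles with a saddle-node, as in Kleptsyn's example [5].

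The upper bound is the harder half. It uses the energy of [2], which rests on the majorization of Lee and Seung [6]. It also uses an error bound in the style of Hoffman [7], and the usual passage from a Łojasiewicz inequality to a rate [8]. Varying the initial point along an ordered curve is an idea from monotone dynamics [9]. The main new step is a quantitative proof that a typical orbit cannot keep a node whose weight decays only polynomially. We prove everything that we use.

### 1.1 Outline of the paper

Section 2 fixes notations. Section 3 isolates the mechanism on the path with three nodes, and Section 4 chains such paths to get the lower bounds. Section 5 gives the upper bound. Section 6 concerns the effect of stopping early, and Section 7 treats WRGN and activations. Most proofs are in the appendix.

## 2 Definitions and notations

Let $G$ be a simple graph on $n$ nodes with adjacency matrix $A$, and let $B=A+I$. We write $v\sim w$ for adjacency. From a positive vector $x^0$, IGN computes
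$$x^{k+1}_v=\frac{x_v^k}{(Bx^k)_v}.$$
No activation is applied, except in Section 7.2. As in [1], the *clusters* of a vector are the connected components of its support.

**Definition 2.1.** The *convergence time* $T_\varepsilon$ is the least $t$ such that $\|x^k-x^\infty\|_\infty\le\varepsilon$ for all $k\ge t$, where $x^\infty=\lim x^k$. It is infinite if there is no limit. We write $T=T_{1/2}$.

*Uniform random weights* means that $x^0$ is uniform in $(0,1]^n$. We put $\operatorname{tow}(0)=1$, $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$ and $\log^*t=\min\{j:\operatorname{tow}(j)\ge t\}$.

Our lower bounds use the sequence
$$N_1=1,\qquad N_{i+1}=\left\lfloor (3/2)^{N_i}(N_i+2)\right\rfloor-2 .$$
It begins $1,2,7,151$, and then $N_5>10^{28}$ and $N_6>10^{10^{27}}$. By induction $N_i\ge2\operatorname{tow}(i-1)$ for $i\ge4$. Hence $N_m\ge\operatorname{tow}(m-1)$ for all $m$, and $T>N_m$ implies $\log^*T\ge m$.

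## 3 The path graph of order 3

On the path $P_3$, the Jacobian at the fixed point $(0,1,0)$ has spectral radius $1$. This is the borderline case of the stability criterion in [1, Theorem 5.3]. For weights $(a,b,a)$, one iteration changes the ratio $r=b/a$ into
$$\frac{1+r}{1+2/r}=r-\frac r{r+2}.$$
So the two ends overtake the middle node, but they need about $r$ iterations to do so.

Now give each end a second neighbor of weight $b$. The ratio becomes $(1+2r)/(1+2/r)$, which is about $2r$. If these second neighbors last for $t$ iterations and then vanish, the ends need about $2^t$ iterations to recover. During that time, the middle node can serve as the second neighbor for another copy of $P_3$.

The next lemma guarantees that the ends do recover.

**Lemma 3.1.** *Let $\mu>1$ and let $f^k\ge0$ be summable. Suppose that two positive sequences satisfy*
$$a^{k+1}\ge\frac{a^k}{a^k+b^k+f^k},\qquad b^{k+1}\le\frac{b^k}{b^k+\mu a^k}.$$
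*Then $\sum_k b^k<\infty$ and $\liminf a^k\ge1$.*

## 4 Cascades

### 4.1 Construction

**Definition 4.1.** A *cascade* of depth $m$ is a graph whose nodes are partitioned into nonempty layers $X_1,Y_1,\dots,X_m,Y_m$ such that:

1. edges only join consecutive layers of this list;
2. every node of $X_i$ has exactly one neighbor in $Y_i$ and, if $i\ge2$, exactly one in $Y_{i-1}$.

The nodes of the $X_i$ are the *ends*, denoted by $a$. Those of the $Y_i$ are the *middles*, denoted by $b$.

We state the delay estimate with inequalities, so that it also applies to variants of IGN.

**Lemma 4.1.** *Let $M>0$, $M'\ge0$ and $D=M+M'$. Suppose that positive vectors $x^k$ on a cascade of depth $m$ satisfy, at all ends and middles,*
$$\frac1{x_a^{k+1}}\ge\sum_{b\sim a}\frac{x_b^k}{x_a^k}-M',\qquad \frac1{x_b^{k+1}}\le1+M\max_{a\sim b}\frac{x_a^k}{x_b^k}.$$
*If $x^0_b\ge3Dx^0_a$ on every edge, then $x_b^k\ge2Dx_a^k$ on every edge between $X_m$ and $Y_m$, for $0\le k\le N_m$.*

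**Theorem 4.1.** *Consider a cascade of depth $m$ in which every node of $Y_i$ has at least two neighbors in $X_i$ and degree at most $M$.*

1. *From every positive vector, IGN converges to the indicator of the ends. They form the unique independent set of maximum cardinality.*
2. *If $x_b^0\ge3Mx_a^0$ on every edge, then $x_a^k\le1/(2M)$ for $a\in X_m$ and $1\le k\le N_m$. In particular $T>N_m$.*

*Proof.* Suppose by induction that the total weight $f^k$ of $Y_{i-1}$ is summable, with $Y_0=\emptyset$. Apply Lemma 3.1 with $\mu=2$ to the weight of a node $b\in Y_i$ and the least weight of its neighbors in $X_i$. The former is summable and the latter tends to $1$. This gives the limit.

The middles, each with its neighbors in the preceding layer, partition the graph into stars with at least two leaves. This gives the uniqueness. Part 2 is Lemma 4.1 with $M'=0$, since $x_b^k\le1$ for $k\ge1$. ∎

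The simplest example is the *diamond chain* $\mathcal D_m$, in which $|X_i|=2$, $|Y_i|=1$ and $M=4$:

```
a       a       a
  \   /   \   /   \
    b       b       b
  /   \   /   \   /
a       a       a
```

It has $3m$ nodes. Weight $1$ on the ends and $12$ on the middles gives $T>N_m$.

### 4.2 Equal and random weights

The graph can create the required initial imbalance by itself.

**Theorem 4.2.** *For all $m,q\ge1$ there is a connected bipartite graph with $3(m+q)$ nodes on which IGN converges, from every positive vector, to the unique independent set of maximum cardinality. Moreover:*

1. *if $q\ge60$ and all initial weights equal $1$, then $T>N_m$;*
2. *for uniform random weights, $T>N_m$ with probability at least $1-183m/q$.*

Small cascades also occur by chance, as components of sparse random graphs.

**Theorem 4.3.** *Fix $\lambda>0$. On the binomial random graph $G_{n,\lambda/n}$ with uniform random weights,*
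$$\log^*T\ge\log_2\log n-O_\lambda(1)$$
*with probability tending to $1$.*

So on these graphs $T$ typically exceeds every fixed iterate of the exponential evaluated at $n$, once $n$ is large.

## 5 General bipartite graphs

No bound on $T$ holds for all positive weights, as $P_3$ already shows. We therefore exclude a set of weights of small probability.

**Theorem 5.1.** *There is an absolute constant $C_0$ with the following property. Let $G$ be a bipartite graph with $n$ nodes and uniform random weights, and let $0<\varepsilon,\delta\le1/2$. With probability at least $1-\delta$, IGN converges at an eventually geometric rate, the clusters of its limit are single nodes or single edges, and*
$$\log^*T_\varepsilon\le\|x^\infty\|_1-\|x^1\|_1+\log^*\frac n{\varepsilon\delta}+C_0 .$$

Here $\|x^\infty\|_1$ is the number of clusters, so it is at most the independence number of $G$.

The proof follows the orbit through the critical values of the energy. A value whose associated $L_1$ norm is not an integer can only multiply the elapsed time by $16$. At an integer value, the orbit either leaves after one exponentiation of the elapsed time or is trapped for good.

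**Corollary 5.1.1.**

1. *Theorem 5.1 becomes false if $\|x^\infty\|_1-\|x^1\|_1$ is multiplied by any constant in $[0,1)$.*
2. *For uniform random weights, the largest median of $\log^*T$ over bipartite graphs with $n$ nodes is $\Theta(n)$.*

*Proof.* On $\mathcal D_m$, consider the event that all middles have weight at least $1/2$ and all ends have weight at most $1/(24m)$. Its probability is at least $(24m)^{-3m}$. On this event $\log^*T\ge m$. Also $x_b^1\ge1-1/(3m)$ for every middle, so $\|x^\infty\|_1-\|x^1\|_1\le m+1$.

Take $\varepsilon=1/2$ and $\delta=\frac12(24m)^{-3m}$. The iterated logarithm in the bound is then at most $\log^*m+O(1)$, which proves part 1.

For part 2, use Theorem 5.1 with $\delta=1/3$ and Theorem 4.2 with $q=549m$, adding isolated nodes as needed. ∎

## 6 Approximation of the maximum weight independent set problem

One may hope that the late iterations add little to the objective. In fact they can contribute almost all of it. For unit weights, the relaxed objective is $\|x\|_1$.

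**Proposition 6.1.** *For $m\ge1$ and $d\ge2$ there is a graph with $n\le7dm$ nodes on which IGN, started from unit weights, converges to a maximum independent set of size at least $d$, while $\|x^k\|_1\le3m$ for $1\le k\le N_m$.*

*Proof.* Enlarge the layer $X_m$ of $\mathcal D_m$ to $d$ nodes, and replace every middle by a clique of $6d$ copies. The nodes of a clique have the same closed neighborhood, so their total weight evolves like that of one middle with initial weight $6d$.

Theorem 4.1 applies with $M=2d$, and the ends still form a maximum independent set. For $1\le k\le N_m$, the cliques carry weight at most $m$, the layer $X_m$ at most $1/4$, and the other ends at most $2(m-1)$. ∎

Given a budget of $t$ iterations, take $m=\log^*t+1$. Every iterate within the budget then misses the value of the limit by a factor at least $n/(21(\log^*t+1)^2)$.

## 7 Additional remarks and discussion

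### 7.1 Extension to weighted regularized normalization

For objective weights $w>0$ and a parameter $\gamma>0$, the WRGN iteration of [2] is
$$x_v^{k+1}=\frac{x_v^k}{x_v^k+\gamma\sum_{u\sim v}\sqrt{w_u/w_v}\,x_u^k}.$$
Values $\gamma>1$ are used there to force binary limits. They do not remove the tower.

**Theorem 7.1.** *Fix $\gamma>0$ and let $d=\lfloor\gamma^{-2}\rfloor+1$. For every $m$ there are a graph with $(d+1)m$ nodes, objective weights in $\{1,\gamma^2\}$, and a nonempty open set of initial vectors from which WRGN converges to the unique MWIS with $T>N_m$. For $\gamma>1$ the graph is a path.*

*Proof.* Take the cascade with $|X_i|=d$ and $|Y_i|=1$. Put $w=\gamma^2$ on the ends and $w=1$ on the middles. The ends are then updated as in IGN, while the neighbors of a middle are counted with coefficient $\gamma^2$.

Repeat the proof of Theorem 4.1 with $\mu=d\gamma^2>1$ and $M=2\mu$, for initial vectors with $x_b^0>6\mu x_a^0$ on every edge. In each star $X_i\cup Y_i$ the ends weigh $\mu>1$, so the limit is the unique MWIS. ∎

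### 7.2 Extension to activation functions

The activated iteration of [1] is $x^{k+1}_v=h\big(x^k_v/(Bx^k)_v\big)$.

**Theorem 7.2.** *Let $h$ be convex and $C^2$ on $[0,1]$, with $h(0)=0$ and $h(1)=1$. Suppose that $h'(0)=\ell\,h(1/\kappa)>0$ for some positive integers $\kappa,\ell$. For every $m$ there are a graph with $O_h(m)$ nodes and a positive two-valued initial vector from which the activated iteration converges to a maximal independent set with $T>N_m$.*

The power activation with parameters $(2,0.01)$, used in the experiments of [1], is $h(y)=y(1+50y)/51$. It satisfies the hypothesis with $\kappa=50$ and $\ell=25$.

### 7.3 Limits of these results

Theorem 7.2 relies on exact ties. It says nothing about activated IGN with distinct or random weights. Theorem 7.1 uses objective weights tuned to a fixed $\gamma$, and does not cover schedules in which $\gamma$ varies. We do not know whether the time bound of Theorem 5.1 holds for non-bipartite graphs. Its proof uses bipartiteness to fix the signs of certain derivatives.

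## 8 Conclusion

The convergence theorem for graph normalization cannot be strengthened to an elementary time bound, even for unit weights or on sparse random graphs. Without activation, on bipartite graphs with uniform random weights, the worst case is a tower of linear height. The increase of the $L_1$ norm conjectured in [1] controls that height, at the sharp rate of one exponential per unit.

## A Proofs

### A.1 Proof of Lemma 3.1

The first right-hand side increases with $a^k$ and decreases with $b^k$, and the second does the opposite. By comparison, we may assume that both inequalities are equalities.

Let $s^k=a^k+b^k$. Then $s^{k+1}\ge s^k/(\mu s^k+f^k)$, which is at least $\min\{s^k,1/(2\mu)\}$ once $f^k\le1/2$. So $s^k$ is bounded away from $0$, and the products $\Pi^k=\prod_{j<k}(1+f^j/s^j)$ are bounded.

The ratio $r^k=a^k/b^k$ satisfies
$$r^{k+1}\Pi^{k+1}=r^k\Pi^k\left(1+(\mu-1)\frac{r^k}{1+r^k}\right).$$
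Hence $r^k$ is bounded away from $0$, and the same identity then shows that it grows geometrically. Thus $b^{k+1}=1/(1+\mu r^k)$ is summable, and $a^{k+1}=\frac{r^k}{1+r^k}(1+f^k/s^k)^{-1}\to1$. ∎

### A.2 Proof of Lemma 4.1

The *ratio* of an edge $ab$ is $x_b/x_a$. We use $m$ consecutive phases, where phase $i$ lasts $N_i$ steps. In phase $i$, the *front* edges are those between $X_i$ and $Y_i$, and the *rear* edges are those meeting $X_{i+1}\cup\dots\cup X_m$.

Suppose that all front and rear ratios are at least $P=D(N_i+2)$ when phase $i$ begins. This holds for $i=1$. We claim that after $j\le N_i$ steps the front ratios are at least $p_j=P-jD$ and the rear ratios are at least $q_j=(3/2)^jP$.

Assume this for some $j<N_i$, so that $q_j\ge p_j\ge3D$. Every edge meeting $Y_i\cup\dots\cup Y_m$ is front or rear. These middles therefore have next weight at least $1/(1+M/p_j)$.

An end in $X_i$ has a front edge, so the next front ratios are at least
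$$\frac{p_j-M'}{1+M/p_j}\ge(p_j-M')(1-M/p_j)\ge p_j-D.$$
An end in a later layer has two rear edges, so the next rear ratios are at least
$$\frac{2q_j-M'}{1+M/p_j}\ge q_j\,\frac{6D-M'}{3D+M}=q_j\,\frac{6M+5M'}{4M+3M'}\ge\frac32q_j.$$
This proves the claim. Since $q_{N_i}\ge D(N_{i+1}+2)$, the next phase can begin. The edges between $X_m$ and $Y_m$ are front or rear in every phase, and always $q_j\ge p_j\ge2D$. ∎

### A.3 Proof of Theorem 4.2

Add to $\mathcal D_m$ an independent set of $q$ *hubs*. Join each hub to all ends and to two new leaves of its own. The graph is bipartite, with the ends and leaves on one side. It is partitioned into copies of $P_3$ whose extremities form that side, which is therefore the unique maximum independent set.

Lemma 3.1, applied to a hub and the smaller weight of its leaves, shows that the hub weights are summable and the leaf weights tend to $1$. The induction of Theorem 4.1 then applies, with the hub weights added to $f^k$.

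Suppose that $x^0\in(0,1]^n$, and let $Z$ be the total initial weight of the hubs. Then $x^1_a\le1/Z$ and $x_b^1\ge x_b^0/5$. The inequalities of Lemma 4.1 hold on $\mathcal D_m$ with $M=4$ and $M'=0$, because the hubs only increase $1/x_a^{k+1}$. Applying that lemma from time $1$ gives $T>N_m$ whenever $x_b^0Z\ge60$ for all middles. This proves part 1.

For uniform weights, Chebyshev's inequality gives $\Pr(Z<q/3)\le3/q$. Some middle has weight below $180/q$ with probability at most $180m/q$. Part 2 follows. ∎

### A.4 Proof of Theorem 4.3

Consider the following tree. The layer $Y_m$ is its root, each node of $Y_i$ has two children in $X_i$, and for $i\ge2$ each node of $X_i$ has one child in $Y_{i-1}$. This is a cascade with $s=3(2^m-1)$ nodes and at most $2^s$ automorphisms.

Let $Z$ count the components isomorphic to this tree whose middles have weight at least $1/2$ and whose ends have weight at most $1/24$. By Theorem 4.1, $Z>0$ implies $\log^*T\ge m$.

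Put $p=\lambda/n$. For large $n$ and $s\le n/2$,
$$\mathbb EZ\ge(n-s)^s\,2^{-s}\,p^{s-1}(1-p)^{sn}\,24^{-s}\ge c^sn,$$
where $c\in(0,1)$ depends only on $\lambda$. Take the largest $m$ with $c^s\ge n^{-1/2}$. Then $s=O_\lambda(\log n)$ and $m\ge\log_2\log n-O_\lambda(1)$.

Distinct components are disjoint. The events for two disjoint sets of nodes share only the absence of the $s^2$ edges between them. Hence
$$\mathbb E[Z(Z-1)]\le(1-p)^{-s^2}(\mathbb EZ)^2=(1+o(1))(\mathbb EZ)^2.$$
As $\mathbb EZ\to\infty$, Chebyshev's inequality gives $\Pr(Z=0)\to0$. ∎

### A.5 Proof of Theorem 5.1

Isolated nodes have weight $1$ from time $1$ on, so we delete them and assume $n\ge2$.

In this proof, $C$ and $c$ are positive quantities that depend only on $n$, with $C,1/c\le\exp(n^{O(1)})$. They may change from line to line. The constants implied by $O(\cdot)$ in error terms are of the same kind. An integer $K\ge10$ of this kind is fixed in Lemma A.5, from constants that do not depend on it. Put
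$$\omega=\frac\delta{2n},\qquad \tau_0=\left\lceil\exp\exp\big((n/\varepsilon\delta)^{C_*}\big)\right\rceil,\qquad\tau_{j+1}=\tau_j^K,$$
where $C_*$ is a large absolute constant. We call the $\tau_j$ *checkpoints*. The choice of $\tau_0$ ensures all the inequalities below that require a large time.

#### The energy and its levels

For $x\in[0,1]^n$ let
$$E(x)=\tfrac12x^tBx-\|x\|_1,\qquad g(x)=Bx-\mathbf 1,\qquad R(x)=\sum_vx_vg_v(x)^2 .$$
Let $x$ be positive and let $x'$ be its normalization. The inequality $2z_uz_v\le z_u^2x_v/x_u+z_v^2x_u/x_v$ gives $z^tBz\le\sum_vz_v^2/x'_v$ for every vector $z$. Taking $z=x'$ gives
$$E(x')\le-\tfrac12\|x'\|_1.\tag{1}$$
Now take $z=x'-x$, so that $z_v=-x'_vg_v(x)$. Since $x'_v\ge x_v/n$, we get
$$E(x)-E(x')\ge\tfrac12\sum_vx'_vg_v(x)^2\ge\max\left\{\frac{R(x)}{2n},\ \tfrac12\big\|\sqrt{x'}-\sqrt x\big\|_2^2\right\}.\tag{2}$$

For a set $S$ of nodes, let $F_S$ be the polytope of $x\in[0,1]^n$ with $x_v=0$ off $S$ and $g_v(x)=0$ on $S$. For $x,y\in F_S$ we have $\|x\|_1=x^tBy=\|y\|_1$. So $E=-\frac12\|\cdot\|_1$ is constant on each nonempty $F_S$.

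We call these constants *levels*. There are at most $2^n$ of them, and $0$ is one. For a level $e$, Cramer's rule at a vertex of $F_S$ shows that $2e$ is a rational number with denominator at most $n!$. The level is *integral* if $2e\in\mathbb Z$.

The *level of $x$* is the level nearest to $E(x)$, the larger one in case of a tie. By (2), it never increases along an orbit.

**Lemma A.1.** *For $x\in[0,1]^n$, the distance from $E(x)$ to the level of $x$ is at most $CR(x)^{2/3}$.*

*Proof.* Let $\rho=R(x)^{1/3}$ and $\Lambda=(n+1)!$. As $|E|\le n^2$, we may assume $\Lambda\rho<1$. Let $S=\{v:x_v>\rho\}$. Then $(x,\rho)$ belongs to the polytope
$$\{(z,r)\in[0,1]^{n+1}:\ z_v\le r\text{ off }S,\ |g_v(z)|\le r\text{ on }S\}.$$
By Cramer's rule, each vertex has $r=0$ or $r\ge1/\Lambda$. Write $(x,\rho)$ as a convex combination of vertices. Those with $r>0$ have total coefficient at most $\Lambda\rho$. Dropping them and renormalizing gives $y\in F_S$ with $\|x-y\|_\infty\le\Lambda\rho$.

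We have $E(y)-E(x)=g(x)^t(y-x)+\frac12(y-x)^tB(y-x)$. The quadratic term and the linear terms indexed by $S$ are $O(\rho^2)$. Off $S$ we have $y_v=0$ and $x_v|g_v(x)|\le\sqrt{x_vR(x)}\le\rho^2$. ∎

A pair of positive integers $(t,U)$ with $U\ge2t$ is a *plateau* if $x^k$ has the same level for all $t\le k\le4U$.

**Lemma A.2.** *On a plateau of level $e$, for $2t\le k\le U$,*
$$|E(x^k)-e|\le C/k^2,\qquad R(x^k)\le C/k^2,\qquad\big\|\sqrt{x^k}-\sqrt{x^U}\big\|_2\le C/\sqrt k .$$

*Proof.* Let $e_j=|E(x^j)-e|$. By (2) and Lemma A.1, $E(x^j)-E(x^{j+1})\ge ce_j^{3/2}$ for $t\le j\le4U$. We may assume $c\sqrt{e_j}\le1$. Let $2t\le k\le2U$.

- If $E(x^k)>e$, then $e_{j+1}^{-1/2}\ge e_j^{-1/2}+c/2$ for $t\le j<k$.
- If $E(x^k)<e$, then $0<e_{j+1}^{-1/2}\le e_j^{-1/2}-c/4$ for $k\le j<4U$.

In both cases, summing gives $e_k\le C/k^2$. The bound on $R$ follows from (2). For $k\le U$, (2) and the Cauchy–Schwarz inequality give
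$$\sum_{j=k}^{2k-1}\big\|\sqrt{x^{j+1}}-\sqrt{x^j}\big\|_2\le\sqrt{2k\,(E(x^k)-E(x^{2k}))}\le C/\sqrt k.$$
Summing over dyadic intervals finishes the proof. ∎

#### Typical weights

Let $L$ be one side of $G$. Multiply the initial weights on $L$ by $\exp(\theta)$. Define the *sensitivity* $\xi_v^k=\pm\partial_\theta\log x_v^k$ at $\theta=0$, with sign $+$ on $L$ and $-$ on the other side. Differentiating the iteration gives
$$\xi_v^{k+1}=\xi_v^k+\frac{\sum_{w\sim v}x_w^k\xi_w^k-x_v^k\xi_v^k}{(Bx^k)_v}=\frac{\sum_{w\sim v}x_w^k(\xi_v^k+\xi_w^k)}{(Bx^k)_v}.\tag{3}$$

At time $0$, $\xi_v+\xi_w=1$ on every edge. If $\xi^k_v+\xi^k_w\ge1$ on every edge, then (3) gives $\xi_v^{k+1}\ge1-x_v^{k+1}$ at every node. Since $x_v^{k+1}+x_w^{k+1}\le1$ on edges, the edge inequality propagates. Thus
$$\xi_v^k\ge1-x_v^k\ge0\qquad(k\ge1).\tag{4}$$

Call $x^0$ *typical* if all its coordinates lie in $[\omega,1]$ and the following hold.

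- **(a)** $\xi_v^k\le k^3$ for all nodes $v$ and all $k\ge\tau_0$.
- **(b)** At no checkpoint $k$ is there an edge $vw$ with $|(Ax^k)_v-1|\le k^{-1/3}$ and $x_w^k(1-x_w^k)\ge k^{-1/4}$.
- **(c)** At no checkpoint $k$ is there a node with $x_v^k\ge\exp(-(\log k)^{4/3})$ and $\xi_v^k\ge(\log k)^{5/3}$.

Note that $x^0\in[\omega,1]^n$ implies $x_v^k\ge\omega n^{-k}$.

**Lemma A.3.** *Uniform random weights are typical with probability at least $1-\delta$.*

*Proof.* Some coordinate is below $\omega$ with probability at most $\delta/2$. Condition on the weights outside $L$ and on the ratios of the weights in $L$. The remaining parameter $\theta=\log\max_{v\in L}x^0_v$ has density $|L|\exp(|L|\theta)\le n$ on $(-\infty,0]$.

For a monotone $C^1$ function, consider the points where its value lies in a given interval of length $l$ and its slope is at least $s$ in absolute value. They have measure at most $l/s$.

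By (4), both $\log x_v^k$ and $(Ax^k)_v$ are monotone in $\theta$. Their slopes have absolute values $\xi_v^k$ and $\sum_{w\sim v}x_w^k\xi_w^k\ge\sum_{w\sim v}x_w^k(1-x_w^k)$. When $x^0\in[\omega,1]^n$ and $k\ge\tau_0$, the value $\log x_v^k$ lies in $[-Ck,0]$.

So the probability that $x^0\in[\omega,1]^n$ and one of (a), (b), (c) fails is at most
$$C\Big(\sum_{k\ge\tau_0}k^{-2}+\sum_j\tau_j^{-1/12}+\sum_j(\log\tau_j)^{-1/3}\Big)\le\delta/2.\qquad∎$$

From now on $x^0$ is typical.

#### Non-integral levels are left quickly

**Lemma A.4.** *Let $(t,U)$ be a plateau with $t\ge\tau_0$, and let $s$ be an integer with $2t\le s\le U/2$. The nodes with $x_v^U\ge s^{-1/3}$ induce components of at most two nodes, and the level of the plateau is integral.*

*Proof.* Suppose that three such nodes form a path $u\sim v\sim w$. By Lemma A.2, for $s\le k\le2s$ they have weight at least $\eta=s^{-1/3}/2$, and their closed neighborhood sums lie in $[0.9,1.1]$. Let $\Phi^k=2\xi_u^k+3\xi_v^k+2\xi_w^k\ge2$. By (3),
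$$\Phi^{k+1}-\Phi^k\ge\Big(\frac3{1.1}-\frac2{0.9}\Big)(x_u^k\xi_u^k+x_w^k\xi_w^k)+\Big(\frac4{1.1}-\frac3{0.9}\Big)x_v^k\xi_v^k\ge\frac\eta{10}\Phi^k.$$
Thus $\Phi^{2s}\ge(1+\eta/10)^s>7(2s)^3$, contrary to (a).

Each component is therefore a clique. By the bound on $R(x^U)$, its total weight is $1+O(s^{-1/3})$. If there are $q$ components, then $E(x^U)=-q/2+O(s^{-1/3})$, and the same holds for the level. A non-integral level is at distance at least $1/(2\,n!)$ from $\frac12\mathbb Z$, so the level is integral. ∎

Taking $s=2t$ and $U=4t$, we see that a non-integral level held at time $t\ge\tau_0$ has been left by time $16t$.

#### An exponentially long plateau is final

For $t\ge\tau_0$, let $\tau_j$ be the first checkpoint that is at least $n^{3t}$, and put $U(t)=\tau_{j+6n+3}$. Then
$$U(t)\le n^{3tK^{6n+4}}.\tag{5}$$

**Lemma A.5.** *If $(t,U(t))$ is a plateau, then the orbit converges at an eventually geometric rate to a point of some $F_S$. Its clusters have at most two nodes, and $T_\varepsilon\le U(t)$.*

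*Proof.* Write $U=U(t)$ and $y=x^U$.

*Step 1: classification of the nodes.* By the pigeonhole principle, there are consecutive checkpoints $s_0<s_1<s_2<s_3$ in $[n^{3t},U]$ such that none of the $2n$ numbers $y_v$, $|g_v(y)|$ lies in $(1/s_3,1/s_0)$.

Call $v$ *heavy* if $y_v\ge1/s_0$ and *light* otherwise. By Lemma A.4 with $s=s_0^3$, the heavy nodes induce components of at most two nodes. Lemma A.2 gives
$$|g_v(y)|\le C\sqrt{s_0}/U\quad(v\text{ heavy}),\qquad x_v^k\le C/k\quad(v\text{ light},\ 2t\le k\le s_3).\tag{6}$$
It also gives $|g_v(x^k)-g_v(y)|\le1/(2s_0)$ for $s_0^3\le k\le U$.

No node has $g_v(y)\le-1/s_0$. Otherwise its weight, which is at least $\omega n^{-s_0^3}$ at time $s_0^3$, would be multiplied by at least $1+1/(2s_0)$ at each step. It would exceed $1$ by time $s_1\ge s_0^{10}$.

A light node is therefore either *dying*, with $g_v(y)\ge1/s_0$, or *neutral*, with $|g_v(y)|\le1/s_3$. Between times $s_0^3$ and $U$, a dying weight is divided by at least $1+1/(2s_0)$ at each step. Hence
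$$\sum_{k=s_1}^U\ \sum_{v\text{ dying}}x_v^k\le \exp(-s_0).\tag{7}$$
Steps 2 and 3 show that no node is neutral.

*Step 2: a neutral node decays polynomially.* Let $a$ be neutral. Then $|(Ay)_a-1|\le2/s_3$, so $|(Ax^{s_1})_a-1|\le s_1^{-1/3}$ by Lemma A.2. If $ww'$ is an edge between heavy nodes, then at time $s_1$
$$x_w(1-x_w)\ge x_wx_{w'}\ge1/(4s_0^2)\ge s_1^{-1/4}.$$
By (b), $a$ is not adjacent to such a node $w$.

So every heavy neighbor of $a$ has only light neighbors, and by (6) its weight in $y$ is $1+O(s_3^{-1/2})$. It follows that $a$ has exactly one heavy neighbor $b$.

Let $W$ be the set of nodes other than $a,b$ that are adjacent to $a$ or $b$. They are all light. For $2t\le k\le s_3$, the numbers $x_b^k$, $(Bx^k)_a$ and $(Bx^k)_b$ are $1+O(k^{-1/2})$, and
$$|(Bx^k)_a-(Bx^k)_b|\le P^k:=\sum_{w\in W}x_w^k\le C/k.$$

Thus $\rho^k=\log(x_b^k/x_a^k)$ satisfies $|\rho^{k+1}-\rho^k|\le2P^k$. Also $\rho^{2t}\le\log(n^{2t}/\omega)\le\log s_0$. Together with (6), this gives
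$$\tfrac34\log k\le\rho^k\le C_1\log k\qquad(s_0\le k\le s_3),\tag{8}$$
where $C_1$ does not depend on $K$. We fix $K=\max\{10,\lceil4C_1\rceil\}$.

For $i=1,2$, (8) gives $\rho^{s_{i+1}}-\rho^{s_i}\ge\frac12\log s_{i+1}$. So the sum of $P^k$ over $s_i\le k<s_{i+1}$ is at least $\frac14\log s_{i+1}$. We remove its last term and, using (7), the dying nodes:
$$\sum_{k=s_i}^{s_{i+1}-2}\ \sum_{w\in W\text{ neutral}}x_w^k\ge\tfrac15\log s_{i+1}\qquad(i=1,2).\tag{9}$$

*Step 3: a neutral node is too sensitive.* Put $\Delta^k=\xi_a^k+\xi_b^k$ and $\Gamma^k=\sum_{w\in W}x_w^k\xi_w^k$. Add the first form of (3) at $a$ and at $b$. The terms not indexed by $W$ contribute to the increment of $\Delta$ the amount
$$(x_a\xi_a-x_b\xi_b)\left(\frac1{(Bx)_b}-\frac1{(Bx)_a}\right).$$
Hence, for $2t\le k\le s_3$ and a suitable $C_2$,
$$\Delta^{k+1}\ge\Delta^k+\tfrac12\Gamma^k-C_2\Delta^k/k^2-C_2\xi_b^k/k.$$
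The second form of (3) gives
$$\xi_b^{k+1}\le2\Gamma^k+C\Delta^k/k,\qquad\xi_a^{k+1}\ge\tfrac12\Delta^k.$$

The corrected quantity $H^k=\Delta^k-C_2\xi_b^k/k$ lies between $\Delta^k/2$ and $\Delta^k$. By the preceding inequalities,
$$H^{k+1}\ge(1-C/k^2)H^k+\tfrac14\Gamma^k.$$
As $\prod_{k\ge2t}(1-C/k^2)\ge1/2$, we obtain
$$\xi_a^k\ge\frac1{16}\sum_{j=2t}^{k-2}\Gamma^j\qquad(2t<k\le s_3).\tag{10}$$

We use (10) twice. By (4) and (6), light nodes have sensitivity at least $1/2$ on $[2t,s_3]$. So (9) with $i=1$ gives $\xi_a^k\ge\frac1{160}\log s_2$ for $s_2\le k\le s_3$.

This holds for every neutral node, and in particular for those in $W$. Inserting it into (10), and using (9) with $i=2$, gives
$$\xi_a^{s_3}\ge\frac{\log s_2\log s_3}{12800}=\frac{(\log s_3)^2}{12800K}\ge(\log s_3)^{5/3}.$$
But (8) gives $x_a^{s_3}\ge\frac12s_3^{-C_1}\ge\exp(-(\log s_3)^{4/3})$. This contradicts (c), so all light nodes are dying.

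*Step 4: the orbit is trapped.* Let $\zeta^k$ be the total weight of the light nodes, so that $\zeta^U\le\exp(-s_0)$. For a heavy component $Q$, let $x_Q$ be its total weight. By (6) and (7), $y_Q=1+O(s_0^{-3})$.

We show that $\|x^k-y\|_\infty\le s_0^{-2}$ for all $k\ge U$. Suppose that this holds for $U\le k<k'$. At those times every light node has $g_v(x^k)\ge1/(2s_0)$, so
$$\zeta^k\le\exp(-s_0)\,\big(1+1/(2s_0)\big)^{U-k}\qquad(U\le k\le k').$$
The sum of these bounds is at most $3s_0\exp(-s_0)$.

For $v\in Q$ and $U\le k<k'$ we have $x_v^{k+1}=(1+O(\zeta^k))\,x_v^k/x_Q^k$. Thus $x_Q^{k+1}=1+O(\zeta^k)$, and the share $x_v^k/x_Q^k$ changes by $O(\zeta^k)$ in one step. Summing gives $x^{k'}=y+O(s_0^{-3})$, which closes the induction.

The same estimates show that the shares converge geometrically, that $x_Q^k\to1$ geometrically, and that the light weights vanish geometrically. The limit lies in $F_S$, where $S$ is the set of heavy nodes. Finally, $\|x^k-x^\infty\|_\infty\le2s_0^{-2}\le\varepsilon$ for $k\ge U$. ∎

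#### Counting the exponentials

Start at $t=\tau_0$. If the level at time $t$ is not integral, replace $t$ by $16t$. If it is integral, replace $t$ by $4U(t)$. Stop as soon as a replacement leaves the level unchanged.

There are at most $2^n$ replacements. By Lemma A.4 the last one is at an integral level. By Lemma A.5 the orbit converges as stated, and the final $t$ is at least $T_\varepsilon$.

Let $J=\|x^\infty\|_1-\|x^1\|_1$. The number $E(x^\infty)=-\frac12\|x^\infty\|_1$ is a level, so every level visited is at least $E(x^\infty)$. At most one level visited from time $1$ on exceeds $E(x^1)$. By (1), $E(x^1)-E(x^\infty)\le J/2$. So at most $J+2$ replacements occur at integral levels.

Group each of them with the run of other replacements preceding it. By (5), a group changes $t$ into some $t'\le\exp(C16^{2^n}t)\le\exp(t^2)$. Then $(t')^4\le2^{t^4}$, so each group increases $\log^*(t^4)$ by at most $1$. Therefore
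$$\log^*T_\varepsilon\le J+2+\log^*(\tau_0^4)\le J+\log^*\frac n{\varepsilon\delta}+C_0.\qquad∎$$

### A.6 Proof of Theorem 7.2

Let $\sigma=h'(0)\le1$. Convexity gives $h(y)\ge\sigma y$, so $\ell\le\kappa$. Choose an integer $d$ with $\mu=d\ell^2/\kappa>1$.

Let $Y_i$ be a clique indexed by the residues modulo $\kappa$. Let $X_i$ be an independent set with $d$ nodes for each residue. Join a node of $X_i$ with residue $j$ to the nodes $j+1,\dots,j+\ell$ of $Y_i$ and, if $i\ge2$, of $Y_{i-1}$.

Weights that are constant on each layer remain so. Write them as $\sigma a_i$ on $X_i$ and $\sigma b_i/\ell$ on $Y_i$, with $b_0=a_{m+1}=0$. One iteration gives
$$a_i'=\frac1\sigma\,h\Big(\frac{a_i}{a_i+b_i+b_{i-1}}\Big),\qquad\frac1{b_i'}=\varphi\Big(\frac{\mu(a_i+a_{i+1})}{b_i}\Big),$$
where $\varphi(r)=h(1/\kappa)\big/h\big(1/(\kappa(1+r))\big)$.

Convexity gives $\varphi(r)\ge1+r$. Together with $h(y)\ge\sigma y$, this lets us apply Lemma 3.1 for $i=1,\dots,m$ in turn, with $f=b_{i-1}$. So each $b_i$ is summable and $\liminf a_i\ge1$. The first equation then gives $\sigma a_i\to h(1)=1$. The limit is the indicator of the maximal independent set $\bigcup_iX_i$.

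By Taylor's theorem, $h(y)\le\sigma y(1+M'y)$ for some $M'\ge0$. Hence $\sigma/h(y)\ge1/y-M'$. The function $\varphi$ is $C^1$, with $\varphi(0)=1$ and $\varphi(r)\le\kappa(1+r)/\ell$. Hence $\varphi(r)\le1+C_hr$ for all $r\ge0$ and some $C_h\ge1$.

So Lemma 4.1 applies to the path $a_1,b_1,\dots,a_m,b_m$ with $M=2\mu C_h$. Start from $a_i=1$ and $b_i=3D$. For $1\le k\le N_m$ we have $b_m^k\le1$, so the weights on $X_m$ are at most $\sigma/(2D)\le1/4$. Thus $T>N_m$. ∎
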